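# Polyhedral discrepancies and scenario reduction: the dependence on the number of facet directions

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* Stochastic programming, mixed-integer recourse, chance constraints, scenario reduction, polyhedral discrepancy.

**Abstract**

Scenario reduction for mixed-integer two-stage and chance constrained stochastic programs can be based on the discrepancy with respect to polyhedra in $\mathbb R^s$ with $k$ prescribed facet directions. We ask how the worst-case error of an optimal reduction to $n$ scenarios depends on $k$. Here $s\ge2$ is fixed, and $n$ exceeds a polynomial in $k$ and in a condition number of the directions. For directions in general position the error is at least of order $k^{(s+1)/2}(\log n)^{s-1/2}/n$, and this is the exact order if $s\le3$. For every $s$ it is also the exact order for the set of all integer directions of bounded height. For random directions satisfying an anti-concentration condition it is, with high probability, exact up to a power of $\log k$. For arbitrary directions and $s\ge4$ a gap remains.

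## 1 Introduction

A two-stage stochastic program with mixed-integer recourse and random right-hand side minimizes an objective
$$\langle c,x\rangle+\int_{\mathbb R^s}\Phi(\xi-Tx)\,\mathbb P(d\xi).$$
Here $\Phi(t)$ is the least linear cost of solving $Wy_1+\bar Wy_2=t$ with $y_1\ge0$ real and $y_2\ge0$ integer. The function $\Phi$ is discontinuous in general. The stability results in [14, 17] bound the effect of replacing $\mathbb P$ by $\mathbb Q$ in terms of a discrepancy
$$\alpha_{\mathcal B}(\mathbb P,\mathbb Q):=\sup_{B\in\mathcal B}|\mathbb P(B)-\mathbb Q(B)|,$$
where $\mathcal B$ consists of the polyhedra whose facets are parallel to facets of the cone $\operatorname{pos}W$ or of the unit cube. Similarly, a chance constraint $\mathbb P(M\xi\le Tx)\ge p$ leads to the polyhedra whose normals are the rows of $M$. In both cases there are two size parameters: the dimension $s$ and the number $k$ of facet directions.

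Henrion, Küchler and Römisch [7] studied how to reduce a discrete distribution to $n$ of its scenarios, with new probabilities, so as to minimize such a discrepancy. Their experiments compare $k=s,2s,3s$. The running time rises steeply with $k$, whereas the discrepancy hardly moves [7, Tables 1 and 2]. This raises the question of how much accuracy additional directions cost in the worst case. For Wasserstein distances, worst-case limits of scenario reduction were obtained in [16].

Earlier bounds for polyhedra treat the directions as fixed. Building on a decomposition of Matoušek [11], Nikolov [13] bounded the combinatorial discrepancy of $N$ points by $O((\log N)^{s-1/2})$. By transference [1], the reduction error is $O(\omega_n)$, where
$$\omega_n:=\frac{(\log n)^{s-1/2}}{n},$$
with an unspecified constant depending on the directions. Wei [20], Lei [9] and Wengiel [21] recently proved that the exponent $s-1/2$ is optimal for the combinatorial discrepancy of boxes; see [19] for hard measures. The extension to polytopes in [21, Corollary 1.3] has a lower constant that depends only on the dimension. The role of the directions has been studied for the planar Lebesgue measure, e.g., in [4]. We know of no earlier result that determines the worst-case dependence on $k$.

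We show that the error is at least of order $k^{(s+1)/2}\omega_n$ whenever the directions are in general position and $n$ exceeds a polynomial threshold. We prove a matching upper bound for all directions if $s\le3$. In every dimension we obtain matching bounds for the integer directions of bounded height, and bounds that match up to a power of $\log k$ for suitable random directions.

**Example 1.1.** *Let $s=3$ and let $W$ have the columns $(1,j,j^2)$, $j=1,\dots,p$, with $p\ge4$. The cone $\operatorname{pos}W$ has $p$ facets. Its normals include $(j^2+j,-2j-1,1)$, $j<p$, any three of which are independent. By Theorems 2.1 and 2.3 below, the worst-case error has exact order $p^2(\log n)^{5/2}/n$ once $n$ exceeds a fixed power of $p$.*

The exponent has a simple explanation. In general position the polyhedra have about $k^{s-1}$ possible edge directions. A reduction must serve all of them, which costs a factor $k^{(s-1)/2}$ along a typical edge. A single polyhedron can collect this error, with a common sign, from about $k$ edges.

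Section 2 states the results. Sections 3 and 4 prove the upper bounds, and Sections 5 and 6 prove a general lower bound. Section 7 evaluates these bounds for particular sets of directions. An elementary volume estimate is left to the Appendix.

## 2 The worst-case reduction error

Fix $s\ge2$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $s$ and may change from line to line. Let $M\subset\mathbb R^s$ be a spanning set of $k$ pairwise linearly independent unit vectors. The class $\mathcal B_M$ consists of the polyhedra
$$\{\xi:\underline a_m\le\langle m,\xi\rangle\le\bar a_m\ \text{ for all }m\in M\},$$
where infinite bounds are allowed. This is the class in [7, (23)]. The subclass with all $\underline a_m=-\infty$, which belongs to chance constraints, is denoted by $\mathcal B_M^+$. Put
$$e_n(M):=\sup_{\mathbb P}\ \min\{\alpha_{\mathcal B_M}(\mathbb P,\mathbb Q):\operatorname{supp}\mathbb Q\subset\operatorname{supp}\mathbb P,\ \#\operatorname{supp}\mathbb Q\le n\},$$
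where $\mathbb P,\mathbb Q$ are finitely supported probability measures. Define $e_n^+(M)$ in the same way with $\mathcal B_M^+$, so that $e_n^+(M)\le e_n(M)$.

We say that $M$ is in *general position* if any $s$ of its elements form a basis. With $\tau$ running through the bases contained in $M$, let
$$\Delta:=\max_\tau|\det\tau|^{-1},\qquad \Sigma:=\sum_\tau|\det\tau|^{-1}.$$
Let $V$ be the largest number of vertices of a polytope in $\mathcal B_M$, and put
$$\Lambda:=\min\{\Sigma,\,k^{s-1}V\}^{1/2}\ge1 .$$

**Theorem 2.1.** *If $M$ is in general position and $n\ge C(k\Delta)^{20s^2}$, then*
$$e_n^+(M)\ge c\,k^{(s+1)/2}\,\omega_n .$$

**Theorem 2.2.** *For every $M$ and every $n\ge k$,*
$$e_n(M)\le C\min\big\{k^{(s-1)/2}V,\ \Lambda\sqrt k\,\log k\big\}\,\omega_n .$$

These bounds meet in the following cases.

**Theorem 2.3.**

(i) *If $s\le3$, then $e_n(M)\le Ck^{(s+1)/2}\omega_n$ for every $M$ and $n\ge k$. If the assumptions of Theorem 2.1 also hold, then*
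$$e_n^+(M)\asymp e_n(M)\asymp k^{(s+1)/2}\omega_n .$$

(ii) *For an integer $H\ge1$, let $M_H$ contain one unit vector from each line spanned by a nonzero element of $\{-H,\dots,H\}^s$, so that $k\asymp H^s$. For every $s\ge2$ and $n\ge CH^{20s^3}$,*
$$e_n^+(M_H)\asymp e_n(M_H)\asymp H^{s(s+1)/2}\omega_n .$$

(iii) *Let $M$ consist of the coordinate vectors and $k-s$ independent random unit vectors, each satisfying*
$$\Pr(|\langle w,m\rangle|\le t)\le At\quad\text{for all unit vectors }w\text{ and all }t>0. \tag{1}$$
*With probability at least $1-2/\log k$, for all $n\ge(Ak)^C$,*
$$c\,k^{(s+1)/2}\omega_n\le e_n^+(M)\le e_n(M)\le C_A\,k^{(s+1)/2}(\log k)^{(s+3)/2}\omega_n ,$$
*where $C_A$ depends only on $s$ and $A$.*

**Remark 2.4.** The upper bound theorem [12] gives $V\le Ck^{\lfloor s/2\rfloor}$. Hence, for $n\ge k$,
$$e_n(M)\le Ck^{(s+\lfloor s/2\rfloor)/2}(\log k)\,\omega_n$$
for every $M$. We do not know whether special directions in dimension $s\ge4$ force an exponent above $(s+1)/2$.

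A threshold for $n$ cannot be avoided. The class $\mathcal B_M$ has Vapnik–Chervonenkis dimension at most $2k$, so independent sampling gives $e_n(M)\le C\sqrt{k/n}$. The conclusion of Theorem 2.1 therefore requires $n\ge ck^s$.

## 3 Decomposing a polyhedron along its edges

Let $\mathcal E$ be the set of independent $(s-1)$-subsets of $M$. Fix a vector $m^0$ outside all their spans. An *orthant of type* $\sigma\in\mathcal E$ is a set
$$\{\xi:\langle m,\xi\rangle\le a_m\ \text{ for }m\in\sigma\cup\{m^0\}\},\qquad a_m\in\mathbb R\cup\{\infty\}.$$
Decompositions into orthants with a common auxiliary direction go back to [11, 13]. We need one in which every type has bounded total weight.

Call a polytope $B\in\mathcal B_M$ *generic* if it has nonempty interior and the normals of the inequalities active at any of its points are independent. Each vertex then determines a basis $\tau\subset M$. Let $\mathcal E(B)$ be the set of all $(s-1)$-subsets of these bases, so that $\#\mathcal E(B)\le sV$.

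**Lemma 3.1.** *Let $X\subset\mathbb R^s$ be finite and let $B\in\mathcal B_M$ meet $X$. There is a generic $B'$ such that*
$$\mathbf 1_B=\sum_{\sigma\in\mathcal E(B')}f_\sigma\quad\text{on }X,$$
*where $f_\sigma$ is a linear combination of indicators of orthants of type $\sigma$ whose coefficients have absolute sum at most $C$.*

*Proof.* Replace infinite bounds by large finite ones, and relax all bounds by small generic amounts. This gives a generic $B'$ with $B'\cap X=B\cap X$ whose defining hyperplanes avoid $X$.

The Brianchon–Gram identity [3] states that $\mathbf 1_{B'}=\sum_G(-1)^{\dim G}\mathbf 1_{C_G}$. Here $G$ runs through the nonempty faces, and $C_G$ is the intersection of the halfspaces active on $G$. Assign each face to one of its vertices.

Consider a vertex $y$ with basis $m^1,\dots,m^s$. There is a relation $\sum_{i=0}^sc_im^i=0$ with all $c_i\ne0$. Put $t_i(\xi)=\operatorname{sgn}c_i$ if $\langle m^i,\xi-y\rangle>0$, and $t_i(\xi)=-\operatorname{sgn}c_i$ otherwise. The at most $2^s$ terms assigned to $y$ form a multilinear polynomial in $t_1,\dots,t_s$ with bounded coefficients.

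For $\xi\in X$ the relation shows that $t_0,\dots,t_s$ are not all equal. Hence
$$0=\prod_{i=0}^s(1+t_i)+(-1)^s\prod_{i=0}^s(1-t_i)=2\sum_{\substack{I\subset\{0,\dots,s\}\\ \#I\equiv s\ (\mathrm{mod}\ 2)}}\ \prod_{i\in I}t_i .$$
This expresses $t_1\cdots t_s$ through monomials that omit some $t_i$ with $i\ge1$. A monomial omitting $t_i$ is a bounded combination of orthants of type $\{m^1,\dots,m^s\}\setminus\{m^i\}$.

Finally, the vertices whose basis contains a given $\sigma$ lie on $2^{s-1}$ lines, so there are at most $2^s$ of them. □

**Lemma 3.2.** *There are weights $w_\sigma>0$ with $\sum_{\sigma\in\mathcal E}w_\sigma=1$ such that $\sum_{\sigma\in\mathcal E(B)}w_\sigma^{-1}\le C\Lambda^2$ for every generic $B$.*

*Proof.* Equal weights give the bound $sk^{s-1}V$. Alternatively, take
$$w_\sigma=(s\Sigma)^{-1}\sum_{\tau\supset\sigma}|\det\tau|^{-1}.$$
Then the sum in question is at most $s^2\Sigma\sum|\det\tau|$, where the last sum runs over the vertices of $B$. The simplex spanned by $0$ and the outer unit normals at a vertex has volume $|\det\tau|/s!$ and lies in the normal cone of that vertex. These simplices have disjoint interiors and lie in the unit ball. Thus $\sum|\det\tau|\le C$. □

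From now on, functions are identified with their vectors of values on the finite set $X$ under consideration. Distances between such vectors are Euclidean.

**Proposition 3.3.** *Let $\#X=N\ge8$ and $\ell=1+\log_2N$. There is a subspace $U\subset\mathbb R^X$ of dimension at most $N/2$, containing the constants, such that*
$$\operatorname{dist}(\mathbf 1_O,U)\le Ck^{(s-1)/2}\ell^{s-1},\qquad \operatorname{dist}(\mathbf 1_B,U)\le C\Lambda\,\ell^{s-1}\log k$$
*for every orthant $O$ of any type and every $B\in\mathcal B_M$.*

*Proof.* A dyadic segment of an ordered list consists of the positions $i2^r+1,\dots,(i+1)2^r$. Every initial segment is a disjoint union of dyadic segments of distinct lengths.

Each $m\in M\cup\{m^0\}$ orders $X$, with ties broken arbitrarily. A *prism* of type $\sigma$ is an intersection of dyadic segments, one for each $m\in\sigma$. Order each prism by $m^0$ and call its dyadic segments *blocks*. A point lies in at most $\ell^{s-1}$ prisms of each type. On $X$, an orthant is a disjoint union of at most $\ell^{s-1}$ initial segments of prisms.

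Let $L$ be the least power of two with $L\ge8k^{s-1}\ell^{s-1}$. There are at most $N/8$ blocks of length $L$, and we put their indicators into $U$. An orthant is a disjoint union of such blocks and at most $L\ell^{s-1}$ further points. This proves the first estimate.

Let $L_0\ge1$ be the least power of two with $L_0\ge Lk^{-3s}$, and put $J=\log_2(L/L_0)\le3s\log_2k$. Form a matrix $Z$ with one row $\sqrt{w_\sigma}\,\mathbf 1_D$ for each type $\sigma$ and each block $D$ of that type with length in $[L_0,L)$. Then $\operatorname{tr}Z^\top Z\le N\ell^{s-1}J$, so at most $N/4$ eigenvalues of $Z^\top Z$ exceed $4\ell^{s-1}J$. Add their eigenvectors and the constants to $U$. We obtain $\dim U\le N/2$ and
$$\operatorname{dist}(Z^\top u,U)^2\le4\ell^{s-1}J\,\|u\|_2^2\quad\text{for all }u .$$

Splitting the orthants of Lemma 3.1 into blocks gives $\mathbf 1_B\in U+Z^\top u+f$, where $f$ collects the blocks shorter than $L_0$. By Lemma 3.2,
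$$\|u\|_2^2\le C\ell^{s-1}J\sum_{\sigma\in\mathcal E(B')}w_\sigma^{-1}\le C\ell^{s-1}J\Lambda^2 .$$
Since $L_0-1\le2Lk^{-3s}$, the triangle inequality gives
$$\|f\|_2\le Ck^{s-1}\big((L_0-1)\ell^{s-1}\big)^{1/2}\le C\ell^{s-1}.$$
The second estimate follows. □

## 4 Removing scenarios

We use a continuous version of the walk of Lovett and Meka [10].

**Lemma 4.1.** *Let $U\subset\mathbb R^N$ be a subspace of dimension at most $N/2$. There is a random vector $x\in U^\perp\cap[-1,1]^N$ with $\mathrm Ee^{\langle u,x\rangle}\le e^{4\|u\|_2^2}$ for all $u$. With probability at least $1/2$, it has at least $N/4$ coordinates equal to $\pm1$.*

*Proof.* Start a standard Brownian motion in $U^\perp$ at $0$. Whenever a coordinate reaches $\pm1$, freeze it, and continue with increments in the subspace of $U^\perp$ on which all frozen coordinates vanish. Let $d_t$ be the dimension of this subspace at time $t$, and let $x$ be the position at time $8$.

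The inner product of the walk with $u$ is a martingale with quadratic variation at most $8\|u\|_2^2$. This gives the exponential bound. Moreover,
$$8\,\mathrm Ed_8\le\mathrm E\int_0^8d_t\,dt=\mathrm E\|x\|_2^2\le N .$$
Thus $d_8\le N/4$ with probability at least $1/2$, and then at least $N/4$ coordinates are frozen. □

*Proof of Theorem 2.2.* We may assume $n\ge16$. Let $\mathbb P$ have $N>n$ atoms, and let $X$ consist of the $\lceil N/2\rceil$ lightest ones. Their probabilities satisfy $p_\xi\le2/N$.

Take $U$ from Proposition 3.3 and apply Lemma 4.1 to the subspace $\{(p_\xi u_\xi)_{\xi\in X}:u\in U\}$. The signed measure $\mu=\sum_{\xi\in X}p_\xi x_\xi\delta_\xi$ annihilates $U$. Hence, for every set $D$, the variable $\mu(D)$ is subgaussian with parameter $C\operatorname{dist}(\mathbf 1_D,U)/N$.

Orthants cut at most $k^{s-1}(N+1)^s$ subsets out of $X$, and the members of $\mathcal B_M$ cut out at most $(N+1)^{2k}$. Since $k\le N$, a union bound shows that, with probability at least $3/4$,
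$$|\mu(O)|\le Ck^{(s-1)/2}\omega_N,\qquad |\mu(B)|\le C\Lambda\sqrt k\,(\log k)\,\omega_N$$
for all orthants $O$ and all $B\in\mathcal B_M$. By Lemma 3.1, the first bound also gives $|\mu(B)|\le CVk^{(s-1)/2}\omega_N$.

Choose an outcome with these properties and at least $N/8$ coordinates $\pm1$. Both $\mathbb P+\mu$ and $\mathbb P-\mu$ are probability measures supported in $\operatorname{supp}\mathbb P$, and one of them has at most $15N/16$ atoms. Repeat until at most $n$ atoms remain. The successive values of $N$ decrease geometrically, so the sum of the $\omega_N$ is at most $C\omega_n$. □

## 5 Polygons and their corners

The lower bound uses thin prisms over polygons in many different planes.

**Definition 5.1.** *An $(R,K)$-system in $M$ consists of $R\ge1$ independent $(s-2)$-subsets $\rho\subset M$ and, for each $\rho$, vectors $b_1,\dots,b_{2K}\in M\setminus\operatorname{span}\rho$, where $K\ge1$, with two properties:*

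- *The orthogonal projections of $b_1,\dots,b_{2K}$ onto the plane $\rho^\perp$ lie in a closed sector of angle $\pi/2$ and are numbered in angular order.*
- *The $2RK$ hyperplanes $\operatorname{span}(\rho\cup\{b_i\})$ are pairwise distinct.*

**Proposition 5.2.** *If $M$ contains an $(R,K)$-system, then*
$$e_n^+(M)\ge c\,K\sqrt{RK}\;\omega_n\qquad\text{for all }n\ge C(RK\Delta)^{20s}.$$

The proof occupies this section and the next. Every independent subset of $M$ extends to a basis in $M$, and the modulus of its determinant is a product of successive distances, each at most $1$. Hence
$$\operatorname{dist}(m,\operatorname{span}\sigma)\ge1/\Delta\qquad\text{for }\sigma\subset M,\ m\in M\setminus\operatorname{span}\sigma . \tag{2}$$

Fix $\rho$, let $\pi$ be the orthogonal projection onto $\rho^\perp$, and put
$$u_i=\frac{\pi b_i}{\|\pi b_i\|_2},\qquad \lambda_i(\xi)=\frac{\langle b_i,\xi\rangle}{\|\pi b_i\|_2}.$$
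By (2), each $\lambda_i$ is $\Delta$-Lipschitz, and the $u_i$ enclose angles of at least $1/\Delta$. For $j=1,\dots,K$, define $y_j\in\rho^\perp$ by $\lambda_{2j-1}(y_j)=\lambda_{2j}(y_j)=1$. Then $\|y_j\|_2\le\sqrt2$.

We call $a=(\rho,j)$ a *corner* and put $\tau_a=\rho\cup\{b_{2j-1},b_{2j}\}$. An *$a$-box* is a nonempty bounded set of the form
$$\{\xi:\alpha_m<\langle m,\xi\rangle\le\alpha'_m\ \text{ for }m\in\tau_a\}.$$
For a finite signed measure $\mu$, write $\|\mu\|_+=\sup_{B\in\mathcal B_M^+}|\mu(B)|$. The next lemma shows that the errors at the $K$ corners of one polygon add up.

**Lemma 5.3.** *Fix $\rho$ and $z\in\mathbb R^s$. For $j=1,\dots,K$, let $B_j$ be a $(\rho,j)$-box contained in the ball of radius $\Delta^{-3}/100$ around $z+y_j$. If all $B_j$ have the same bounds for $m\in\rho$, then*
$$\sum_{j=1}^K|\mu(B_j)|\le2^s\|\mu\|_+ .$$

*Proof.* By translation we may take $z=0$. Put $\eta=\Delta^{-2}/100$. The bounds that $B_j$ prescribes for $\lambda_{2j-1}$ and $\lambda_{2j}$ lie in $[1-\eta,1+\eta]$.

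Let $2\varphi$ be the angle between $u_{2j-1}$ and $u_{2j}$. For any other index $i$, let $\psi\ge1/\Delta$ be the angle from $u_i$ to the nearer of these two vectors. Then
$$\lambda_i(y_j)=\frac{\cos(\varphi+\psi)}{\cos\varphi}\le\cos\psi\le1-\frac1{3\Delta^2}.$$
Consequently,
$$\lambda_i<1-\eta\ \text{ on }B_j\qquad\text{for }i\notin\{2j-1,2j\}. \tag{3}$$

For each $i$, let $\chi_i$ be the indicator of the slab $\{\alpha<\lambda_i\le\alpha'\}$ prescribed by $B_{\lceil i/2\rceil}$. Write the indicators of $\{\lambda_i\le\alpha'\}$ and $\{\lambda_i\le\alpha\}$ as $f_i\pm\chi_i/2$. Let $D$ be the set defined by the common bounds for $\rho$. For any signs $\epsilon_i$, the function $\mathbf 1_D\prod_i(f_i+\epsilon_i\chi_i/2)$ is a signed sum of $2^{s-2}$ indicators of members of $\mathcal B_M^+$.

Fix signs $\vartheta_j$. Choose the $\epsilon_{2j-1}$ independently and uniformly, and put $\epsilon_{2j}=\vartheta_j\epsilon_{2j-1}$. The expectation of the function above is
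$$\mathbf 1_D\prod_j\Big(f_{2j-1}f_{2j}+\frac{\vartheta_j}4\chi_{2j-1}\chi_{2j}\Big)=\mathbf 1_D\prod_if_i+\frac14\sum_j\vartheta_j\mathbf 1_{B_j}.$$
The identity holds because, by (3), all factors except the $j$-th equal $1$ on $B_j$. The $\mu$-integral of this expression has modulus at most $2^{s-2}\|\mu\|_+$. Subtracting the expressions for $\vartheta$ and $-\vartheta$ gives $|\sum_j\vartheta_j\mu(B_j)|\le2^s\|\mu\|_+$ for all $\vartheta$. □

## 6 Finding a hard distribution

We place Gaussian weights on random points. For a single corner, the argument follows the plan of Lei [9]: remove the coarse dyadic part of a box, bound the remaining variance from below, and control the overlaps of the fine parts. Lei credits the overlap idea to Neumayer and Ullrich. The additional task here is to make all $F:=RK$ corners nearly independent on one point set, using only the averages that Lemma 5.3 permits.

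**Parameters.** Put $\gamma=1/(20s)$. Let $q=q(s)$ be an integer fixed in Lemma 6.1, and let $N\ge(F\Delta)^{20s}$ exceed a sufficiently large constant. Set
$$\nu=\frac N{8^s},\quad \ell=\lfloor\gamma\log_2N\rfloor,\quad L=F\ell^{s-1},\quad v=\frac{2^{\ell+q}L}\nu,\quad \delta=v^{1/(2s-1)},\quad J=K2^\ell .$$
Then $F,\Delta\le N^\gamma$, $J\le N^{2\gamma}$, $v\le N^{3\gamma-1}$ and $\delta\le N^{-10\gamma}$. Therefore
$$(J+1)s\Delta\delta\le\Delta^{-3}/100,\qquad \nu v\Delta\delta\le1 . \tag{4}$$
Let $X$ consist of $N$ independent uniform points of $\Omega=[-4,4]^s$.

**Cells.** For each corner $a=(\rho,j)$, tile $\mathbb R^s$ by a grid of $a$-boxes with a vertex at $0$, called *cells*. Their width is $\delta^2$ in the coordinates $\langle m,\cdot\rangle$, $m\in\rho\cup\{b_{2j-1}\}$, and $\delta|\det\tau_a|$ in the coordinate $\langle b_{2j},\cdot\rangle$. A cell has volume $v$ and, by (2), diameter at most $s\Delta\delta$. Its edge vector $d_a$ for the last coordinate lies in $\rho^\perp$.

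By Definition 5.1, the normals of width $\delta^2$ of two different corners together span $\mathbb R^s$. Cells $D,D'$ of different corners thus meet in volume at most $\Delta\delta^{2s}=v\Delta\delta$. By (4),
$$\nu\operatorname{vol}(D\cap D')\le1 . \tag{5}$$

**Coarse and fine parts.** Identify each cell with $(0,1]^s$ through its rescaled coordinates. A dyadic box of shape $r$ is a product of half-open dyadic intervals of lengths $2^{-r_i}$. Its level is $|r|=\sum_ir_i$.

For $\xi,z$ in one cell, let $d_i(\xi,z)\ge1$ be the first dyadic generation that separates their $i$-th coordinates. Let $B_a(z)$ be the part of the cell of $z$ that lies coordinatewise below $z$, and put
$$S_a(z)=\{\xi\in B_a(z):|d(\xi,z)|>\ell\}.$$
The set $\{\xi:d(\xi,z)=r\}$ is a dyadic box of shape $r$, and it is either contained in $B_a(z)$ or disjoint from it. Summing over $|r|>\ell$ gives
$$\operatorname{vol}S_a(z)\le Cv2^{-\ell}\ell^{s-1},\qquad \operatorname{vol}\{z:\xi\in S_a(z)\}\le Cv2^{-\ell}\ell^{s-1}. \tag{6}$$

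Let $U\subset\mathbb R^X$ be spanned by the indicators of the dyadic boxes of level $\ell$ in all cells contained in $\Omega$, for all corners. Let $\Pi$ be the orthogonal projection onto $U^\perp$. We have
$$\dim U\le F\,8^sv^{-1}\,2^\ell(\ell+1)^{s-1}\le2^{s-q}N . \tag{7}$$

**Tests.** A *test* is a tuple $t=(\rho,j,z,i)$, where $a=(\rho,j)$ is a corner, $z\in[0,1]^s$ and $i\in\{1,\dots,J\}$. We write $\mathrm E_t$ for the uniform average over tests, and put
$$z_t=z+y_j+id_a,\qquad B_t=B_a(z_t),\qquad S_t=S_a(z_t).$$
Given $a$, the point $z_t$ has density at most $1$, and density $1$ on $y_j+[\frac14,\frac34]^s$. Its cell lies in $\Omega$. Since $B_t\setminus S_t$ is a disjoint union of dyadic boxes of level $\ell$, we have $\Pi\mathbf 1_{B_t}=\Pi\mathbf 1_{S_t}$.

Regard $x\in\mathbb R^X$ as a signed measure and define the seminorm
$$h(x)=\Big(\mathrm E_{\rho,z}\Big[\frac1K\sum_{j=1}^K\max_{i\le J}|x(B_t)|\Big]^2\Big)^{1/2}.$$
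Since $y_j,d_a\in\rho^\perp$, all $B_t$ with the same $(\rho,z)$ have the same bounds for $m\in\rho$. By (4), Lemma 5.3 applies and yields
$$h(x)\le2^s\|x\|_+/K . \tag{8}$$

The following lemma combines Roth's orthogonal functions [15] with a trace estimate in the spirit of [5].

**Lemma 6.1.** *For a suitable $q=q(s)$, the set $X$ satisfies*
$$\mathrm E_t\|\Pi\mathbf 1_{B_t}\|_2^2\ge cL\ell^{s-1} \tag{9}$$
*with probability at least $c$.*

*Proof.* We take $\ell\ge q$. The constants in this proof do not depend on $q$.

For each corner $(\rho,j)$, take the dyadic boxes of level $\ell+q$ in those of its cells that lie in $y_j+[\frac14,\frac34]^s$. Let $\mathcal I$ be the resulting family. Each $I\in\mathcal I$ has $\nu\operatorname{vol}I=L$. Moreover, $\#\mathcal I\asymp N$, and every point lies in at most $CL$ members of $\mathcal I$.

In coordinates rescaled to $I$, put $\theta_I(\xi)=\prod_i\min\{\xi_i,1-\xi_i\}$ on $I$, and put $\theta_I=0$ elsewhere. The integral of $z\mapsto\mathbf 1_{B_a(z)}(\xi)$ against the $\pm1$-valued product Haar function of $I$ equals $\pm\operatorname{vol}(I)\,\theta_I(\xi)$. The Haar functions of one corner are orthogonal. With $G=\sum_{I\in\mathcal I}\theta_I\theta_I^\top$, Bessel's inequality gives
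$$\mathrm E_t\|\Pi\mathbf 1_{B_t}\|_2^2\ge\frac L{\nu F}\operatorname{tr}(\Pi G)\ge\frac{\ell^{s-1}}\nu\Big(\operatorname{tr}G-\sqrt{\dim U\cdot\operatorname{tr}G^2}\Big).$$

We always have $\operatorname{tr}G\le CLN$, while $\mathrm E\operatorname{tr}G=12^{-s}L\,\#\mathcal I\ge cLN$. Hence $\operatorname{tr}G\ge cLN$ with probability at least $c$.

Next put $n_{II'}=\nu\operatorname{vol}(I\cap I')$. Then
$$\mathrm E\operatorname{tr}G^2\le\sum_{I,I'}(n_{II'}+n_{II'}^2).$$
Fix $I$, of shape $r$. We have $\sum_{I'}n_{II'}\le CL^2$. For boxes $I'$ of other corners, (5) gives $n_{II'}^2\le n_{II'}$. For the boxes of the same corner and of shape $r'$, the numbers $n_{II'}$ are at most $L2^{-\|r-r'\|_1/2}$ and have sum at most $L$. Summing over $r'$ and $I$ gives $\mathrm E\operatorname{tr}G^2\le CL^2N$.

By Markov's inequality, $\operatorname{tr}G\ge cLN$ and $\operatorname{tr}G^2\le CL^2N$ hold together with probability at least $c$. In view of (7), a large $q$ proves the lemma. □

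From now on $q$ is fixed, so that $\nu v2^{-\ell}\asymp L$. With a small constant $c_1\in(0,1)$, put
$$\kappa(t,t')=\#(X\cap S_t\cap S_{t'}),\qquad \beta^2=\frac{c_1}{L\ell^{s-2}},\qquad \Gamma=\frac\ell\beta\asymp\sqrt F\,\ell^{s-1/2}.$$

**Lemma 6.2.** *For a suitable $c_1$ there is a set $X$ that satisfies* (9) *and, with independent tests $t,t'$,*
$$\mathrm E_te^{\beta^2\kappa(t,t)}\le C2^\ell,\qquad \mathrm E_{t,t'}\,\kappa(t,t')^2e^{\beta^2\kappa(t,t')}\le C\frac{(L\ell^{s-1})^2}N . \tag{10}$$

*Proof.* By Lemma 6.1 and Markov's inequality, it suffices to prove (10) in expectation over $X$. The variable $\kappa=\kappa(t,t')$ is binomial with mean $\bar\kappa=\nu\operatorname{vol}(S_t\cap S_{t'})$. As $\beta\le1$,
$$\mathrm E_Xe^{\beta^2\kappa}\le e^{2\beta^2\bar\kappa},\qquad \mathrm E_X\kappa^2e^{\beta^2\kappa}\le8(\bar\kappa+\bar\kappa^2)e^{2\beta^2\bar\kappa}.$$
By (6), $\bar\kappa\le CL\ell^{s-1}$. This gives the first estimate if $c_1$ is small.

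Pairs with $\bar\kappa\le1$ contribute at most $C\,\mathrm E_{t,t'}\bar\kappa$ to the second estimate. By (6),
$$\mathrm E_{t,t'}\bar\kappa=\nu\int_\Omega\Pr\nolimits_t(\xi\in S_t)^2\,d\xi\le C(L\ell^{s-1})^2/N .$$

By (5), all other pairs have the same corner and the same cell. For such a pair let $u=|d(z_t,z_{t'})|-\ell$. Lemma A.1 gives
$$\bar\kappa\le CL\,2^{\min\{u,0\}}(1+|u|)^{s-1}.$$
Together with $\bar\kappa\le CL\ell^{s-1}$ and $s\ge2$, this implies $\bar\kappa\le CL\ell^{s-2}(1+u_+)$. For small $c_1$ we therefore have $e^{2\beta^2\bar\kappa}\le2^{(1+u_+)/2}$.

The probability of a common corner, a common cell and a given value of $u$ is at most
$$F^{-1}v2^{-\ell-u}(\ell+u)^{s-1}\le C\ell^{2(s-1)}N^{-1}\,2^{-u}(1+|u|)^{s-1}.$$
These pairs thus contribute at most
$$C\frac{(L\ell^{s-1})^2}N\sum_{u\in\mathbb Z}2^{-u}\,4^{\min\{u,0\}}\,2^{u_+/2}(1+|u|)^{3s},$$
and the series converges. □

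Fix this set $X$, and let $g$ be a standard Gaussian vector in $\mathbb R^X$. We use two classical facts. Anderson's inequality [2] says that translating a symmetric convex set does not increase its measure under a centered Gaussian law. Talagrand's transportation inequality [18], applied to the Gaussian law conditioned on a closed set $\mathcal A$, gives
$$\mathrm E\operatorname{dist}(g,\mathcal A)^2\le2\log\frac1{\Pr(g\in\mathcal A)}. \tag{11}$$

**Lemma 6.3.** *There are constants $C_1,c_2,c_3>0$ such that $\mathrm Eh(\Pi g)\le C_1\Gamma$ and*
$$\Pr\big(h(\Pi g+y)\le2c_2\Gamma\big)\le e^{-c_3N}\qquad\text{for all }y\in\mathbb R^X .$$

*Proof.* Let $Y=\max_{i\le J}|\langle\Pi\mathbf 1_{S_t},g\rangle|$, viewed as a random variable in $(\rho,j,z,g)$. Since $\|\Pi\mathbf 1_{S_t}\|_2^2\le\kappa(t,t)$, the first bound in (10) gives $\mathrm Ee^{\beta Y}\le CJ2^\ell\le e^{C\ell}$. Hence $\mathrm Eh(\Pi g)^2\le\mathrm EY^2\le C\Gamma^2$.

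For the second assertion we may take $y=0$, by Anderson's inequality. We use exponential weights as in Gaussian multiplicative chaos [8]:
$$w_t=\exp\Big(\beta\langle\mathbf 1_{S_t},g\rangle-\tfrac12\beta^2\kappa(t,t)\Big)-1,\qquad \psi=\Pi\,\mathrm E_t[w_t\mathbf 1_{S_t}].$$
They satisfy $\mathrm E_g[w_t\langle u,g\rangle]=\beta\langle u,\mathbf 1_{S_t}\rangle$ and $\mathrm E_g[w_tw_{t'}]=e^{\beta^2\kappa(t,t')}-1$. Since $\beta L\ell^{s-1}=c_1\Gamma$, the estimates (9) and (10) give
$$\mathrm E_g\langle\psi,g\rangle=\beta\,\mathrm E_t\|\Pi\mathbf 1_{B_t}\|_2^2\ge c\Gamma,\qquad \mathrm E_g\|\psi\|_2^2\le\mathrm E_{t,t'}\,\kappa\,(e^{\beta^2\kappa}-1)\le\frac{C\Gamma^2}N . \tag{12}$$

For fixed $(\rho,z)$, put $\bar w_j=J^{-1}\sum_iw_t$. Since $w_t\ge-1$, we have $J^{-1}\sum_i|w_t|\le2+\bar w_j$. For every $x\in\mathbb R^X$, the Cauchy–Schwarz inequality yields
$$|\langle\psi,x\rangle|=\big|\mathrm E_t[w_t\,(\Pi x)(B_t)]\big|\le Z\,h(\Pi x),\qquad Z^2:=\mathrm E_{\rho,z}\max_j(2+\bar w_j)^2 . \tag{13}$$
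For fixed $(\rho,j,z)$, the sets $S_t$ with different $i$ lie in different cells. Their weights are therefore independent and centered, and
$$\mathrm E_gZ^2\le8+2\,\mathrm E_{\rho,z}\sum_j\mathrm E_g\bar w_j^2\le8+\frac{2K}J\,\mathrm E_te^{\beta^2\kappa(t,t)}\le C .$$

Let $\mathcal A=\{x:h(\Pi x)\le2c_2\Gamma\}$, and let $g'$ be the point of $\mathcal A$ nearest to $g$. Write $\langle\psi,g\rangle=\langle\psi,g'\rangle+\langle\psi,g-g'\rangle$ and take expectations. By (11), (12) and (13),
$$c\Gamma\le Cc_2\Gamma+C\Gamma\Big(\frac1N\log\frac1{\Pr(g\in\mathcal A)}\Big)^{1/2}.$$
A small $c_2$ proves the assertion. □

*Proof of Proposition 5.2.* Take $N=C_2n$, with a large integer $C_2$ chosen below. Condition on $g^0=g-\Pi g$, which is independent of $\Pi g$.

Fix a set of $2n$ points of $X$. Consider the vectors $g^0-y$ with $y$ supported on this set and $h(g^0-y)\le(4C_1+c_2)\Gamma$. They lie in a ball of a seminormed space of dimension at most $2n+1$. Hence they have a $c_2\Gamma$-net with respect to $h$ of size at most $C^n$.

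Suppose that $h(\Pi g)\le4C_1\Gamma$ and that $h(g-y)\le c_2\Gamma$ for some $y$ with at most $2n$ nonzero entries. Then some point $y'$ of one of these nets satisfies $h(\Pi g+y')\le2c_2\Gamma$. By Lemma 6.3, this has probability at most
$$\binom N{2n}C^ne^{-c_3N}\le\frac14$$
if $C_2$ is large. By Markov's inequality, each of the events $h(\Pi g)>4C_1\Gamma$ and $\|g\|_1>4N$ has probability at most $1/4$. So there is a vector $g$ with $\|g\|_1\le4N$ and
$$h(g-y)>c_2\Gamma\qquad\text{for every }y\text{ with at most }2n\text{ nonzero entries}.$$

The positive and negative parts $g_\pm$ of $g$ are multiples of probability measures on $X$. By the definition of $e_n^+(M)$, there are $y_\pm$ with at most $n$ nonzero entries each and $\|g_\pm-y_\pm\|_+\le e_n^+(M)\|g_\pm\|_1$. With $y=y_+-y_-$, (8) gives
$$c_2\Gamma<h(g-y)\le2^{s+2}N\,e_n^+(M)/K .$$
Since $\Gamma\asymp\sqrt{RK}(\log n)^{s-1/2}$, the proposition follows. □

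The hard distribution has at most $C_2n$ atoms. The lower bound thus already applies to a reduction by a constant factor.

## 7 Evaluating the bounds

The coordinate vectors contain a $(1,1)$-system. The quantity $e_n^+(M)$ is monotone in $M$ and invariant under invertible linear maps of the directions. Hence $e_n^+(M)\ge c\omega_n$ for every $M$ and $n\ge C$, and in the lower bounds we may assume that $k$, or $H$, is large. Note also that among any $8K$ vectors in a plane, $2K$ lie in a common closed quadrant.

*Proof of Theorem 2.1.* Split $M$ into parts of sizes $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$. Let $\rho$ run through all $(s-2)$-subsets of the first part, and choose the $b_i$ from the second part, with $K=\lfloor k/16\rfloor$. By general position, distinct $(s-1)$-subsets span distinct hyperplanes. We obtain an $(R,K)$-system with $R\asymp k^{s-2}$, and Proposition 5.2 applies. □

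*Proof of Theorem 2.3.* (i) For $s\le3$, Euler's formula gives $V\le Ck$. Apply Theorems 2.1 and 2.2.

(ii) Let $G=\{-H,\dots,H\}^s$. At each vertex of a polytope in $\mathcal B_{M_H}$, choose $s$ independent outer normals in $G$. Together with $0$ they span a simplex of volume at least $1/s!$. These simplices lie in $[-H,H]^s$ and have disjoint interiors. Thus $V\le CH^s$, and Theorem 2.2 gives the upper bound.

A tuple of integer vectors is *primitive* if it is a basis of the lattice of all integer points in its span. By [6, Theorem 1], the proportion of primitive tuples in $G^{s-1}$ tends to $1/(\zeta(2)\cdots\zeta(s))$ as $H\to\infty$. The $(s-1)$-volume spanned by a uniform tuple, divided by $H^{s-1}$, converges in distribution to an almost surely positive variable. Hence a proportion at least $c$ of the tuples are primitive and span volume at least $cH^{s-1}$. Call these tuples good.

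By Cramer's rule, an element of $G$ in the span of a good tuple has integer coordinates of modulus at most $C$ with respect to that tuple. Each hyperplane is therefore spanned by at most $C$ good tuples. Keep one good tuple for each such hyperplane, which leaves at least $c(\#G)^{s-1}$ tuples.

By averaging, at least $c(\#G)^{s-2}$ initial $(s-2)$-tuples have at least $c\,\#G$ retained extensions each. Keep one ordering of each initial set, and replace all vectors by their representatives in $M_H$. This gives an $(R,K)$-system with $R\asymp H^{s(s-2)}$ and $K\asymp H^s$. Since $\Delta\le(\sqrt sH)^s$, Proposition 5.2 gives the lower bound.

(iii) Order each $s$-subset $\tau$ with the coordinate vectors first. Then $|\det\tau|=d_1\cdots d_s$, where $d_i$ is the distance of the $i$-th vector from the span of its predecessors. For coordinate vectors $d_i=1$. Otherwise (1) gives $\Pr(d_i\le t)\le At$ conditionally on the predecessors.

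Put $t_0=1/(sAk^{s+1})$. With probability at least $1-1/k$, all these distances exceed $t_0$. In that case $M$ is in general position and $\Delta\le t_0^{-s}$. The conditional expectation of $1/\max\{d_i,t_0\}$ is at most $1+A\log(1/t_0)$. By Markov's inequality, outside a further event of probability $1/\log k$,
$$\Sigma\le k^s\big(1+A\log(1/t_0)\big)^s\log k\le C_Ak^s(\log k)^{s+1}.$$
Theorems 2.1 and 2.2 complete the proof. □

**Remark 7.1.** Condition (1) holds for the uniform law on the sphere. For $s\ge4$ it also holds for $m=(y,1)/\sqrt2$ with $y$ uniform on the unit sphere of $\mathbb R^{s-1}$. Indeed, write $w=(w',w_s)$. If $\|w'\|_2\ge1/2$, then $\langle w,m\rangle$ has density at most $C$, and otherwise $|\langle w,m\rangle|\ge1/4$.

Such vectors $m$ are exactly the facet normals of the cone they define. Part (iii) therefore covers recourse matrices $W$ whose cone $\operatorname{pos}W$ is randomly circumscribed about a circular cone.

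## Appendix

We prove the volume estimate used in Lemma 6.2. It is a dyadic version of [9, (3.22)].

**Lemma A.1.** *Let $z,z'$ lie in one cell of the corner $a$, let $d=d(z,z')$ be finite, and put $u=|d|-\ell$. Then*
$$\operatorname{vol}\big(S_a(z)\cap S_a(z')\big)\le Cv2^{-\ell}\,2^{\min\{u,0\}}(1+|u|)^{s-1}.$$

*Proof.* For almost every $\xi$ in the intersection, the vectors $r=d(\xi,z)$ and $r'=d(\xi,z')$ are finite and satisfy $|r|,|r'|>\ell$. In each coordinate, either $r_i=r_i'<d_i$, or $\min\{r_i,r_i'\}=d_i<\max\{r_i,r_i'\}$. Put
$$\bar r_i=\max\{r_i,r_i'\},\qquad j=|\bar r|-\ell\ge1,\qquad p=\sum_i(\bar r_i-d_i)_+ .$$
Then $2\ell<|r|+|r'|=2|\bar r|-p$, so $p<2j$. Moreover,
$$0\le\sum_i(d_i-\bar r_i)_+=p-j+u<j+u .$$
Thus $j>-u$ and $\|\bar r-d\|_1\le3j+|u|$.

For given $j$ the sum $|\bar r|$ is fixed, so there are at most $C(j+|u|)^{s-1}$ possible vectors $\bar r$. Each of them confines $\xi$ to a set of volume at most $2^sv2^{-\ell-j}$. Summing over $j>\max\{0,-u\}$ proves the lemma. □
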